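\documentclass[aps,pra,onecolumn,10pt,notitlepage]{revtex4-1}
\usepackage{amsmath,amsthm,amssymb,hyperref}
\DeclareMathOperator{\tr}{Tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\mc}{\mathcal}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}

\begin{document}
\title{Scalable randomized benchmarking of unitarity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The unitarity $u$ tells an experimenter how much of a gate error is coherent.
However, the randomized benchmarking (RB) protocols that estimate it for general noise need either a second copy of the register or a number of shots that is exponential in the number $n$ of qubits.
In this paper, we show that replacing every second gate of an RB sequence by a Pauli echo pulse gives a single exponential decay whose rate is within $2r^2$ of $u$.
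This holds for every noise channel of infidelity $r$ and for arbitrary state-preparation and measurement errors.
Up to that second-order term, $1-u$ is obtained with multiplicative precision from a number of shots independent of $n$.
A variant treats Clifford cycles with gate-dependent noise.
We then show that one ancilla qubit reduces the systematic error to $(1-u)^2/8$ at leading order, and that this constant is optimal: with $\ell$ ancillas, any smaller constant requires $\Omega(2^{(n-\ell)/2})$ gates.
Finally, we prove that sequences of independent random gates cannot give a scalable protocol, however the measurement on each output is chosen.
\end{abstract}

\maketitle

\section{Introduction}

Coherent errors can often be removed by calibration, whereas incoherent errors usually call for better hardware.
Randomized benchmarking (RB)~\cite{Knill,Magesan} measures the total error rate independently of state-preparation and measurement errors (SPAM), but it does not separate the two.
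The standard figure of merit that does is the unitarity~\cite{Wallman2015}, which also sharpens bounds on worst-case errors~\cite{Kueng} and on the results of interleaved RB~\cite{CDWE}.

Unitarity RB estimates the purity of an output state, and its cost grows exponentially with the number $n$ of qubits.
Harper, Hincks, Ferrie, Flammia and Wallman~\cite{Harper}, who proved that RB estimates error rates with multiplicative precision, left the scalability of unitarity RB as an open problem.
They suggested importance sampling the measured Pauli operators conditioned on the sequence.
Improved protocols reach small~\cite{Dirkse} and intermediate~\cite{Figueroa} system sizes.
For a general channel, Chen et al.~\cite{ChenUnitarity} obtain additive precision $\epsilon$ from $O(2^{n/2}/\epsilon^2)$ uses, or from $O(1/\epsilon^2)$ uses with a second $n$-qubit register.
Strengthening Refs.~\cite{ACQ,CCHL}, they also show that $\Omega(2^{n/2})$ uses are necessary if everything is measured after each use.

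Scalable probes of coherence do exist, but they rely on additional structure.
Mirror benchmarking decays at the unitarity if the error on an inverse gate is the adjoint of the error on the gate~\cite{Mayer}.
The method of Ref.~\cite{Santos} uses a pulse-level inverse and an expansion in the noise strength.
Repeating a gate reveals the coherent errors that the repetition amplifies~\cite{Sheldon,CDRD}.
We know of no earlier protocol without a second register that has a dimension-independent guarantee for arbitrary noise of small infidelity.

In this paper, we solve the problem of Ref.~\cite{Harper} and determine the best accuracy that a scalable protocol can have.
We first give an ancilla-free Clifford protocol whose decay rate lies between $u-2r^2$ and $u$, where $u$ is the unitarity and $r$ is the infidelity (Theorem~\ref{thm:echo}).
Its sample complexity does not depend on $n$ (Theorem~\ref{thm:shots}).
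We extend it to cycles with gate-dependent noise, using only single-qubit Pauli gates in addition to the cycles themselves (Theorem~\ref{thm:cycles}).
We then give a protocol with one ancilla whose decay rates are the eigenvalues of the Choi state.
It estimates $1-u$ with multiplicative precision even when coherent errors dominate (Theorem~\ref{thm:ancilla}).
Finally, we prove two lower bounds.
No choice of measurements, including importance sampling, makes the original protocol scalable (Theorem~\ref{thm:indep}).
Moreover, the systematic error of our one-ancilla protocol is optimal, including its leading constant, unless almost a whole second register is available (Theorem~\ref{thm:lower}).

Throughout, $d=2^n$, $\tau(X)=\tr(X)/d$, $\ip{X}{Y}=\tau(X^\dagger Y)$ and $\|X\|_2^2=\ip{X}{X}$.
The operator norm is $\|\cdot\|$ and the unnormalized trace norm is $\|\cdot\|_1$.
Channels are completely positive and trace preserving.
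Calligraphic letters denote unitary channels, so $\mc U(X)=UXU^\dagger$, and $\mc A(X)=aXa$ for a Pauli operator $a$.
Hats denote estimates, and $0<\epsilon,\delta\le 1/2$.

\section{Echo RB protocol}

We begin with the standard gate-independent model, in which every $n$-qubit Clifford gate is followed by the same unknown channel $\Lambda$.
The input $\rho$ is an unknown state.
The measurement has outcomes $\pm1$ and is described by an unknown Hermitian operator $E$ with $\|E\|\le1$.
Let $Z$ be the Pauli $Z$ operator on the first qubit.
For Pauli operators $P$ and $Q$, define the sign $\sigma(P,Q)$ by $PQ=\sigma(P,Q)QP$.

\begin{description}
\item[Protocol 1] One shot of echo RB at length $m\ge0$.
\begin{enumerate}
\item Draw Clifford gates $C_1,\dots,C_m$ and a Pauli operator $T$, uniformly and independently.
Set $a_0=Z$ and $a_j=C_ja_{j-1}C_j^\dagger$.
\item Prepare $\rho$, ideally with the first qubit in $|0\rangle$.
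\item Apply the gates $C_1,a_1,C_2,a_2,\dots,C_m,a_m$, followed by the single Clifford gate that makes the ideal product proportional to $T$.
\item Measure $E$, ideally $Z$, and multiply the outcome by $\sigma(T,Z)$.
\end{enumerate}
\end{description}

We write $\bar q(m)$ for the mean of a shot.
The random sign removes the constant offset, as in Refs.~\cite{Harper,Helsen}, and Pauli operators are tracked through random circuits in Refs.~\cite{Erhard,Hines}.
The new step is to apply the tracked operator $a_j$ \emph{as a gate}.
For one spin, this is the Meiboom--Gill choice of echo pulse~\cite{MG}.
Echo sequences of a different kind are used to benchmark two-qubit gates in Ref.~\cite{Ye}.

\subsection{Error measures}

Sums and averages over Pauli operators run over all $d^2$ Hermitian Pauli strings, including $I$, unless we indicate otherwise.
We use the standard identities
\begin{align}\label{eq:pauli}
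\E_P\,PXP=\tau(X)I,\qquad
\E_P\,\sigma(P,Q)\sigma(P,Q')=\delta_{QQ'},\qquad
\E_T\,\sigma(T,a)\,TXT=\ip{a}{X}a .
\end{align}
The last one shows that a linear map commuting with every Pauli conjugation is diagonal in the Pauli basis.

Write $\Lambda(X)=\sum_{P,Q}\chi_{PQ}PXQ$ and $\Lambda_{ab}=\ip{a}{\Lambda(b)}\in\mathbb R$.
The matrix $\chi$ is the Choi state in the Bell basis, so its eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ are nonnegative and sum to one.
Diagonalizing it gives Kraus operators $K_i$ with $\ip{K_i}{K_j}=\lambda_i\delta_{ij}$.
The unitarity, the process infidelity and the incoherent error are
\begin{align}
u=\frac{1}{d^2-1}\sum_{a,b\ne I}\Lambda_{ab}^2,\qquad r=1-\chi_{II},\qquad s=1-\lambda_1\le r .
\end{align}
The relation between $u$ and the leading Kraus operator $K_1$ was developed in Ref.~\cite{CDAE}.
We need the following form of it.

\begin{lem}\label{lem:us}
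Every channel satisfies $2s-2s^2\le(1-d^{-2})(1-u)\le 2s-s^2+2s^2/d$.
\end{lem}

\begin{proof}
As $d^2\times d^2$ matrices, the maps $X\mapsto PXQ$ are orthogonal and have squared Frobenius norm $d^2$.
Hence $\sum_{a,b}\Lambda_{ab}^2=d^2\tr\chi^2$.
Trace preservation gives $\Lambda_{Ib}=\delta_{Ib}$, so
\begin{align}\label{eq:purity}
d^2\tr\chi^2=1+\nu+(d^2-1)u,\qquad \nu=\|\Lambda(I)-I\|_2^2 .
\end{align}
The operator $\Lambda(I)-I$ is the difference of the positive operators $\sum_{i\ge2}K_iK_i^\dagger$ and $I-K_1K_1^\dagger$.
Each has trace $ds$, so $0\le\nu\le2ds^2$.
The claim now follows from $(1-s)^2\le\tr\chi^2\le(1-s)^2+s^2$.
\end{proof}

\subsection{The decay rate}

\begin{thm}\label{thm:echo}
For every $n$, $\Lambda$, $\rho$ and $E$, Protocol 1 satisfies
\begin{align}\label{eq:decay}
\bar q(m)=Aw^m,\qquad u-2r^2\le w\le u,
\end{align}
where $w$ depends only on $\Lambda$, and $A=\tr(Z\rho)\ip{E}{\Lambda(Z)}$.
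\end{thm}

In the absence of errors $A=1$, and only one qubit has to be initialized and measured.
The proof rests on an exact expression for the average echo signal
\begin{align}
W(\Lambda)=\E_a\ip{a}{\Lambda\mc A\Lambda(a)} .
\end{align}

\begin{lem}\label{lem:echo}
We have $W(\Lambda)=\sum_{P,Q}\sigma(P,Q)|\chi_{PQ}|^2$, and
\begin{align}\label{eq:bias}
0\le\tr\chi^2-W(\Lambda)\le 2\sum_{\sigma(P,Q)=-1}\chi_{PP}\chi_{QQ}\le2(1-d^{-2})r^2 .
\end{align}
\end{lem}

\begin{proof}
Expanding both uses of $\Lambda$ gives
\begin{align}
\ip{a}{\Lambda\mc A\Lambda(a)}
&=\sum_{P,Q,P',Q'}\chi_{PQ}\chi_{P'Q'}\,\tau(aP'a\,P\,aQa\,Q')\notag\\
&=\sum_{P,Q,P',Q'}\chi_{PQ}\chi_{P'Q'}\,\sigma(a,P')\sigma(a,Q)\,\tau(P'PQQ').
\end{align}
The average over $a$ forces $P'=Q$.
Then $\tau(QPQQ')=\sigma(P,Q)\delta_{PQ'}$ and $\chi_{PQ}\chi_{QP}=|\chi_{PQ}|^2$, which proves the identity.
Thus $\tr\chi^2-W$ is twice the sum of $|\chi_{PQ}|^2$ over ordered anticommuting pairs, and positivity gives $|\chi_{PQ}|^2\le\chi_{PP}\chi_{QQ}$.
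Anticommuting Pauli operators differ from each other and from $I$.
The sum in Eq.~\eqref{eq:bias} is therefore at most $r^2-\sum_{P\ne I}\chi_{PP}^2\le r^2-r^2/d^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:echo}]
The products $V_j=C_j\cdots C_1$ are independent and uniform.
We have $a_j=V_jZV_j^\dagger$, and the final gate is $TZ^mV_m^\dagger$.
The noisy sequence therefore implements
\begin{align}
\Lambda\,\mc T\mc Z^m\,\Phi_{V_m}\cdots\Phi_{V_1},\qquad
\Phi_V=(\mc V^{-1}\Lambda\mc V)\,\mc Z\,(\mc V^{-1}\Lambda\mc V).
\end{align}
Pauli conjugations commute with each other, so $\Phi_{VP}=\mc P\Phi_V\mc P$ for every Pauli operator $P$.
Hence $\Phi=\E_V\Phi_V$ commutes with every $\mc P$ and is diagonal in the Pauli basis.
By Eq.~\eqref{eq:pauli}, the signed average over $T$ projects onto $Z$.
This gives $\bar q(m)=Aw^m$ with $w=\Phi_{ZZ}$.

Up to a sign, $VZV^\dagger$ is a uniformly random nonidentity Pauli operator, so
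\begin{align}\label{eq:w}
w=\E_{a\ne I}\ip{a}{\Lambda\mc A\Lambda(a)}=\frac{1}{d^2-1}\sum_{a,b\ne I}\sigma(a,b)\Lambda_{ab}\Lambda_{ba}.
\end{align}
The Cauchy--Schwarz inequality gives $w\le u$.
The term $a=I$ in $W$ equals one, so $d^2W=1+(d^2-1)w$.
Subtracting this from Eq.~\eqref{eq:purity} and using Lemma~\ref{lem:echo} yields
\begin{align}
(d^2-1)(u-w)=d^2(\tr\chi^2-W)-\nu\le2(d^2-1)r^2,
\end{align}
as required.
\end{proof}

The bias is often much smaller than $2r^2$.
It vanishes for Pauli noise, by Eq.~\eqref{eq:w}.
The sum in Eq.~\eqref{eq:bias} is the probability that two independent errors drawn from the Pauli twirl of $\Lambda$ anticommute.
For a product of single-qubit channels of infidelity $r_1$, this probability is at most $nr_1^2$, although $r^2\approx n^2r_1^2$ when $nr_1$ is small.

\section{Estimating the decay rate}

We now turn Eq.~\eqref{eq:decay} into a sample complexity.
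We use the ratio estimator of Ref.~\cite{Harper}, with the search for a sequence length carried out at constant accuracy.
A lower bound $A_0>0$ on $A$ is assumed to be known.

\begin{description}
\item[Algorithm 1] Estimation of a decay rate $x$ from sample means.
\begin{enumerate}
\item Estimate $\bar q(m)$ for $m=0,1,2,4,8,\dots$ to accuracy $A_0/100$, allowing failure probability $\delta/(4i^2)$ for the $i$th estimate.
Stop at the first $m\ge1$ with $\hat q(m)\le\hat q(0)/3$.
\item Using fresh shots, estimate $\bar q(0)$ and $\bar q(m)$ to accuracy $\epsilon A_0/100$, each with failure probability $\delta/4$.
\item Return $\hat x=[\hat q(m)/\hat q(0)]^{1/m}$.
\end{enumerate}
\end{description}

\begin{thm}\label{thm:shots}
Let $r\le1/8$, $u<1$ and $A\ge A_0$.
With probability at least $1-\delta$, Algorithm 1 applied to Protocol 1 returns $\hat u$ with
\begin{align}
|\hat u-u|\le\epsilon(1-u)+3r^2,
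\end{align}
using sequences of $O(1/(1-u))$ gates and
\begin{align}\label{eq:shots}
O\Bigl(A_0^{-2}\bigl[\epsilon^{-2}\log(1/\delta)+h\log(h/\delta)\bigr]\Bigr)
\end{align}
shots, where $h=\log_2[2/(1-u)]$.
The implied constants are absolute.
\end{thm}

The assumption $u<1$ only ensures that the search stops.
For later use, the following lemma allows a small deviation from the decay model.

\begin{lem}\label{lem:ratio}
Suppose that shots are independent, take values $\pm1$, and satisfy $|\bar q(m)-Ax^m|\le\xi$ for all $m\ge0$, where $1/2\le x<1$, $A\ge A_0$ and $\xi\le A_0/100$.
With probability at least $1-\delta$, Algorithm 1 gives
\begin{align}
|\hat x-x|\le(\epsilon/2+50\xi/A_0)(1-x),
\end{align}
uses lengths below $2.5/(1-x)$, and uses the number of shots in Eq.~\eqref{eq:shots} with $h=\log_2[2/(1-x)]$.
\end{lem}

\begin{proof}
With probability at least $1-\delta$, all estimates have their stated accuracy.
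Each estimate in step 1 is then within $A/50$ of $Ax^m$.
The search therefore continues if $x^m>0.36$ and stops if $x^m\le0.3$.
It does not stop at $m=1$, so the final length satisfies $0.09<x^m\le0.36$, and hence $1<m\log(1/x)<2.5$.
This bounds the length and the number of rounds, and Hoeffding's inequality gives the number of shots.

Put $\eta=\epsilon/100+\xi/A_0\le1/50$.
The estimates in step 2 approximate $A$ and $Ax^m$ with relative errors at most $\eta$ and $\eta/0.09$.
Thus $0<\hat x<1$, and
$|\hat x-x|\le|\log\hat x-\log x|\le25\eta/m\le25\eta\log(1/x)\le50\eta(1-x)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:shots}]
Lemma~\ref{lem:echo} gives $W\ge(1-r)^2-2r^2$, so $1-w\le\frac43(1-W)<\frac12$.
Apply Lemma~\ref{lem:ratio} with $x=w$ and $\xi=0$, and use $1-u\le1-w\le1-u+2r^2$.
\end{proof}

\section{Gate-dependent noise}

On a large device, a uniformly random Clifford gate is a deep circuit, and different layers of gates have different errors.
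We therefore turn to the model of randomized compiling and cycle benchmarking~\cite{WE,Erhard}.
Let $G_1,\dots,G_k$ be Clifford cycles with $G_k\cdots G_1\propto I$.
The $j$th cycle is implemented as $\Lambda_j\mc G_j$, where $\Lambda_j$ is an arbitrary channel with infidelity $r_j$ and incoherent error $s_j$.
Adjacent Pauli gates are merged into one layer.
The noise on a Pauli layer is assumed not to depend on which Pauli operator is applied, so it can be absorbed into the $\Lambda_j$ and the measurement.

A \emph{block} is the sequence $P_0,G_1,P_1,\dots,G_k,P_k$.
Here $P_0,\dots,P_{k-1}$ are independent uniform Pauli operators, and $P_k$ makes the ideal product proportional to $I$.

\begin{description}
\item[Protocol 2] One shot for a Pauli operator $a$ at length $m\ge0$.
\begin{enumerate}
\item Prepare $\rho_a$, ideally a product eigenstate of $a$ with eigenvalue $+1$.
\item Repeat the following $m$ times: draw a new block, run it, apply $a$, and run the same block again.
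\item Apply a uniform Pauli operator $T$, measure $E_a$, ideally $a$, and multiply the outcome by $\sigma(T,a)$.
\end{enumerate}
\end{description}

\begin{thm}\label{thm:cycles}
Let $S=\sum_js_j$, and let $0<R\le1/16$ be a known upper bound on $\sum_jr_j$.
Suppose that $A_a=\tr(a\rho_a)\ip{E_a}{a}\ge A_0$ for all $a$.
Then $O(\epsilon^{-2}\log(1/\epsilon)\log(1/\delta))$ shots of Protocol 2, at lengths at most $1/R$, give an estimate with
\begin{align}
|\hat S-S|\le\epsilon R+(k+37)R^2
\end{align}
with probability at least $1-\delta$.
The implied constant depends only on $A_0$.
\end{thm}

For a self-inverse cycle, such as a layer of controlled-$Z$ gates, take $k=2$ and $G_1=G_2$.
Then $S=2s$, and Lemma~\ref{lem:us} converts $\hat S$ into the unitarity of that cycle.
For any other cycle we can take $G_2=G_1^{-1}$, with no assumed relation between the two errors, and obtain the sum of their incoherent errors.

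Let $\Theta$ be the channel implemented by a random block.
Up to a phase, the ideal product through $G_j$ is $G_j\cdots G_1T_j$, where $T_1,\dots,T_k$ are independent uniform Pauli operators.
Hence
\begin{align}\label{eq:block}
\Theta=(\mc T_k\Lambda_k'\mc T_k)\cdots(\mc T_1\Lambda_1'\mc T_1),
\end{align}
where $\Lambda_j'$ is a fixed Clifford conjugate of $\Lambda_j$ and has the same $r_j$ and $s_j$.
We also use the known inequality
\begin{align}\label{eq:subadd}
\sqrt{r(\Lambda'\Lambda)}\le\sqrt{r(\Lambda')}+\sqrt{r(\Lambda)} .
\end{align}
It holds because $1-r$ is the squared fidelity $F$ of the Choi state with the maximally entangled state, and $\sqrt{1-F}$ is a metric that contracts under channels~\cite{GLN}.

\begin{lem}\label{lem:block}
We have $\E\,r(\Theta)\le R$, $\E\,r(\Theta)^2\le kR^2$, and $0\le\E\tr\chi(\Theta)^2-(1-2S)\le9S^2$.
\end{lem}

\begin{proof}
The channel $\E\,\Theta$ is a product of Pauli channels with error probabilities $r_j$, so $\E\,r(\Theta)\le R$.
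Equation~\eqref{eq:subadd} gives $r(\Theta)\le kR$ for every block, which proves the second bound.

Give each factor in Eq.~\eqref{eq:block} its orthogonal Kraus operators, and let $L_j$ be the leading one of the $j$th factor.
Put $L=L_k\cdots L_1$ and $y=1-\|L\|_2^2$.
For contractions $X$ and $Y$,
\begin{align}\label{eq:contr}
1-\|XY\|_2^2=1-\|Y\|_2^2+\tau\bigl(Y^\dagger(I-X^\dagger X)Y\bigr)\le(1-\|Y\|_2^2)+(1-\|X\|_2^2),
\end{align}
so $0\le y\le S$.
Since $\E\,L_j^\dagger L_j=(1-s_j)I$, we also have $\E\,y=1-\prod_j(1-s_j)\in[S-S^2/2,\,S]$.

Let $M$ range over all products of Kraus operators other than $L$, labeled by their indices, so that $\sum_M\|M\|_2^2=y$.
The purity $\tr\chi(\Theta)^2$ is the sum of the squared overlaps of all pairs of Kraus operators.
Therefore
\begin{align}\label{eq:gram}
(1-y)^2\le\tr\chi(\Theta)^2\le(1-y)^2+y^2+2\sum_M|\ip{L}{M}|^2 .
\end{align}

We group the $M$ by the first position $j$ at which a nonleading operator $K$ occurs.
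Write $L=L_>L_jL_<$ and $M=JKL_<$, where $J$ is a product of Kraus operators from the later factors.
Then
\begin{align}
\ip{L}{M}=\tau(Y_JK),\qquad Y_J=L_<L_<^\dagger L_j^\dagger L_>^\dagger J .
\end{align}
The terms with $J\ne L_>$ satisfy $\sum_{J\ne L_>}\|Y_J\|_2^2\le1-\|L_>\|_2^2\le S$.
For $J=L_>$ we may replace $Y_J$ by $Y_J-L_j^\dagger$, because $\ip{L_j}{K}=0$.
By Eq.~\eqref{eq:contr},
\begin{align}
\|Y_{L_>}-L_j^\dagger\|_2\le\|I-L_<L_<^\dagger\|_2+\|I-L_>^\dagger L_>\|_2
\le\Bigl(\sum_{i<j}s_i\Bigr)^{1/2}+\Bigl(\sum_{i>j}s_i\Bigr)^{1/2}\le\sqrt{2S}.
\end{align}
As $\sum_K\|K\|_2^2=s_j$, the Cauchy--Schwarz inequality bounds the contribution of the $j$th group by $3Ss_j$.
Thus $\sum_M|\ip{L}{M}|^2\le3S^2$, and Eq.~\eqref{eq:gram} gives $0\le\tr\chi(\Theta)^2-(1-2y)\le8S^2$.
Averaging proves the last claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cycles}]
By Eq.~\eqref{eq:block}, $\mc P\Theta\mc P$ has the same distribution as $\Theta$.
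Hence $\E\,\Theta\mc A\Theta$ is diagonal in the Pauli basis, and the mean of a shot is exactly
\begin{align}
\bar q_a(m)=A_aw_a^m,\qquad w_a=\E_\Theta\ip{a}{\Theta\mc A\Theta(a)} .
\end{align}
Since $\E_aw_a=\E\,W(\Theta)$, Lemmas~\ref{lem:echo} and~\ref{lem:block} give $|\E_a(1-w_a)-2S|\le(2k+9)R^2$.

Every channel satisfies $\Lambda_{aa}=\sum_P\sigma(a,P)\chi_{PP}\in[1-2r,1]$.
The channel $\Theta\mc A\Theta\mc A$ has infidelity at most $4r(\Theta)$ by Eq.~\eqref{eq:subadd}, and $\mc A(a)=a$.
Hence $1/2\le1-8R\le w_a\le1$, which implies $|\log w_a+1-w_a|\le64R^2$.
It follows that
\begin{align}\label{eq:logw}
\bigl|\tfrac12\E_a\log(1/w_a)-S\bigr|\le(k+37)R^2 .
\end{align}

Take $m=\lfloor1/(16R)\rfloor\ge1/(32R)$.
Then $\bar q_a(0)$ and $\bar q_a(m)$ both lie in $[q_0,1]$, where $q_0=A_0/2$.
To estimate $\log(1/q)$ for such a mean $q$, take independent averages $\hat q_1,\dots,\hat q_t$ of $\lceil2/q_0\rceil$ shots each and set
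\begin{align}
Y=\sum_{l=1}^t\frac1l\prod_{i=1}^l(1-\hat q_i).
\end{align}
The mean of $Y$ is a truncated Taylor series, within $(1-q_0)^t/q_0$ of $\log(1/q)$.
Moreover, $\E(1-\hat q_i)^2\le1-q_0/2$, so $(\E\,Y^2)^{1/2}\le\sum_{l\ge1}(1-q_0/2)^{l/2}\le4/q_0$.

Now draw $a$ uniformly, compute this statistic at lengths $m$ and $0$, and form $[Y(m)-Y(0)]/(2m)$.
For a suitable $t=O(\log(1/\epsilon))$, its mean is within $\epsilon R/2$ of $\frac12\E_a\log(1/w_a)$, and its variance is $O(R^2)$.
A median of means over $O(\epsilon^{-2}\log(1/\delta))$ independent draws has error at most $\epsilon R/2$ with probability at least $1-\delta$.
Equation~\eqref{eq:logw} completes the proof.
\end{proof}

\section{Ancilla-assisted RB}

The bias in Theorem~\ref{thm:echo} matters when the noise is so coherent that $1-u$ is comparable to $r^2$.
We now remove the dependence of the bias on $r$ by adding one ancilla qubit.
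In this section, $\rho$ and $E$ are an arbitrary state and an arbitrary $\pm1$-valued measurement on all $n+1$ qubits.

\begin{description}
\item[Protocol 3] One shot at length $m\ge1$.
\begin{enumerate}
\item Prepare $\rho$, ideally $|+\rangle\langle+|\otimes I/d$.
\item Repeat the following $m$ times with a fresh uniform Pauli operator $P$: apply $P$ to the system if the ancilla is $|0\rangle$, let $\Lambda$ act on the system, and apply $P$ if the ancilla is $|1\rangle$.
\item Apply $Z^b$ to the ancilla for a uniform bit $b$.
Measure $E$, ideally the Pauli $X$ operator of the ancilla, and multiply the outcome by $(-1)^b$.
\end{enumerate}
\end{description}

The controlled Pauli gates between two uses of $\Lambda$ merge into one Clifford gate.
We assume that it is ideal apart from gate-independent noise on the system, which is counted as part of $\Lambda$.
Step 2 realizes the quantum switch~\cite{Chiribella,Ebler} of $\Lambda$ with a completely depolarizing channel.
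A control qubit has been used before to interfere channels~\cite{Oi} and to measure single entries of $\chi$~\cite{Bendersky}, and a control register to superpose RB sequences~\cite{Miguel}.
Here we use the fact that step 2 applies $\chi$ itself, as a linear map, to the off-diagonal block of the state.

\begin{thm}\label{thm:ancilla}
For every $n$, $\Lambda$, $\rho$ and $E$, there is a constant $A$ such that Protocol 3 satisfies
\begin{align}\label{eq:ancilla}
|\bar q(m)-A(1-s)^m|\le s^{m-1/2}\qquad\text{for all }m\ge1.
\end{align}
For ideal SPAM, $A\ge1-2r$.
Suppose further that $A\ge A_0$, $0<s\le1/8$ and $s^3\le A_0/200$.
Then, with probability at least $1-\delta$, we obtain an estimate with
\begin{align}\label{eq:ancillaerror}
(1-d^{-2})\,|\hat u-u|\le\epsilon s+\Bigl(\frac12+\frac2d\Bigr)s^2+\frac{200s^4}{A_0},
\end{align}
using lengths $O(1/s)$ and the number of shots in Eq.~\eqref{eq:shots} with $h=\log_2(2/s)$.
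\end{thm}

\begin{proof}
Let $X=\langle0|\rho|1\rangle$ and $F=\langle0|E|1\rangle$, which are operators on the system.
They satisfy $\|F\|\le1$ and $\|X\|_1=\frac14\|\rho-Z\rho Z\|_1\le\frac12$.
One round of step 2 maps $X$, on average, to
\begin{align}
\E_P\,\Lambda(PX)P=\sum_iK_i\,\E_P\bigl[PXK_i^\dagger P\bigr]=\sum_i\ip{K_i}{X}K_i .
\end{align}
By orthogonality, $m$ rounds map it to $\sum_i\lambda_i^{m-1}\ip{K_i}{X}K_i$.
Step 3 cancels the diagonal blocks, so
\begin{align}\label{eq:spectrum}
\bar q(m)=2\,\mathrm{Re}\sum_i\lambda_i^{m-1}\tr(K_i^\dagger X)\ip{F}{K_i}.
\end{align}
We define $A$ by writing the term $i=1$ as $A\lambda_1^m$.

For unit vectors $\phi$ and $\psi$, we have $\sum_i|\phi^\dagger K_i\psi|^2\le1$.
The singular value decomposition of $X$ and the triangle inequality then give $(\sum_i|\tr(K_i^\dagger X)|^2)^{1/2}\le\|X\|_1\le1/2$.
Bessel's inequality gives $\sum_{i\ge2}|\ip{F}{K_i}|^2\le\lambda_2\|F\|_2^2\le s$.
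Applying the Cauchy--Schwarz inequality to the terms $i\ge2$ proves Eq.~\eqref{eq:ancilla}.
For ideal SPAM, $X=I/(2d)$ and $F=I$.
Since $\sum_i|\tau(K_i)|^2=1-r$, we obtain $A=|\tau(K_1)|^2/\lambda_1\ge1-r-s\ge1-2r$.

Now apply Lemma~\ref{lem:ratio} to $m\mapsto\bar q(m+4)$.
The amplitude is $A(1-s)^4\ge A_0/2$, and we may take $\xi=s^3$.
This gives $|\hat s-s|\le\epsilon s/2+100s^4/A_0$.
Define $\hat u$ by $(1-d^{-2})(1-\hat u)=2\hat s-\frac32\hat s^2$.
The right-hand side is $2$-Lipschitz on $[0,1]$, so Eq.~\eqref{eq:ancillaerror} follows from Lemma~\ref{lem:us}.
\end{proof}

For large $d$ and small $s$ we have $s\approx(1-u)/2$, so the systematic error is $(1-u)^2/8$ at leading order.
Equation~\eqref{eq:ancilla} does not require the channel to be close to the identity.
It also applies to a noisy implementation $\Lambda\mc G$ of any gate $G$, Clifford or not, which has the same eigenvalues $\lambda_i$ as $\Lambda$.
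To make $A$ large in that case, we use one controlled-$G$ in the preparation and its inverse in the measurement, so that ideally $X=G/(2d)$ and $F=G$.
The errors of these two gates count as SPAM.

If the ancilla dephases or relaxes independently of the system, its coherence is multiplied by some factor $\zeta$ in each round.
The decay rate then becomes $\zeta(1-s)$, and $\zeta$ must be calibrated on the ancilla alone.

\section{Proof of the lower bounds}

In this section we show that correlations between gates are necessary, and that a second-order systematic error is unavoidable.
Both bounds hold without SPAM errors.
For notational simplicity, measurements have finitely many outcomes.

\subsection{Independent sequences}

Consider an experiment with a fixed list of shots and lengths, containing $N$ noisy gates in total.
Each shot applies independent uniform Clifford gates to a fixed state.
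Different shots may use the same sequence.
Each output is measured separately by an arbitrary POVM, which may depend on all the sequences and on all earlier outcomes.
This class contains the single-copy unitarity protocols of Refs.~\cite{Wallman2015,Harper}, with any importance sampling of the Pauli observables.

\begin{thm}\label{thm:indep}
Let $U=e^{i\theta H}$, where $H=d^{-1}\sum_Pg_PP$ and the $g_P$ are independent standard real Gaussian variables.
Compare the unitary noise $\Lambda=\mc U$, with $U$ drawn once, and the fixed noise $\Lambda=\E\,\mc U$.
The latter is depolarizing and has $u=1-2\theta^2+O(\theta^4)$.
For every experiment in the above class, the two joint distributions of sequences and outcomes have total variation distance at most $2\theta^2N^2/\sqrt d$.
\end{thm}

Such an experiment therefore needs $\Omega(2^{n/4}/\theta)$ gates merely to tell purely coherent noise from depolarizing noise of the same mean infidelity.

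\begin{proof}
The distribution of $H$ is unitarily invariant, so $\E\,\mc U$ is depolarizing, with some parameter $p$ and $u=p^2$.
Expanding in the eigenvalues of $H$ gives $r(\mc U)=1-|\tau(U)|^2=\theta^2[\tau(H^2)-\tau(H)^2]+O(\theta^4\tau(H^4))$.
Since $\E\,\tau(H^4)\le3$, the mean is $(1-d^{-2})\theta^2+O(\theta^4)$.
It also equals $(1-d^{-2})(1-p)$, so $p=1-\theta^2+O(\theta^4)$.

By linearity we may assume that every input is pure.
Give each of the $N$ noise locations its own coefficients $g_{j,P}=\sqrt t\,g_P+\sqrt{1-t}\,g'_{j,P}$, where the $g'_{j,P}$ are further independent standard Gaussian variables.
Then $t=1$ and $t=0$ are the two hypotheses.

Fix an event.
Given the sequences and the coefficients, its probability is $f=\tr(F\Psi\Psi^\dagger)$, where $\Psi$ is the tensor product of the output vectors and $F$ depends only on the sequences.
Both $F$ and $I-F$ are sums of tensor products of positive operators.
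Hence $\|F\|\le1$, and this remains true after transposing any one tensor factor.
The Gaussian interpolation formula~\cite{Vershynin} and Duhamel's formula give
\begin{align}
\frac{\mathrm d}{\mathrm dt}\E f=\frac12\sum_{j\ne l}\sum_P\E\frac{\partial^2f}{\partial g_{j,P}\,\partial g_{l,P}},\qquad
\frac{\partial e^{i\theta H}}{\partial g_P}=\frac{i\theta}{d}\int_0^1e^{i\theta(1-v)H}Pe^{i\theta vH}\,\mathrm dv .
\end{align}
For each pair $j\ne l$, the sum over $P$ is therefore $\theta^2$ times a signed sum of four terms, each averaged over two Duhamel parameters.
Each term has the form $\E_P\tr(F\Xi_P)$.
Here $\Xi_P$ is $\Psi\Psi^\dagger$ with $P$ inserted at locations $j$ and $l$, each insertion being in either the ket or the bra.
Let $\psi_j$ and $\psi_l$ be the states at the insertion points.
There are four cases.
\begin{enumerate}
\item \emph{Same shot, same side.} Let $B$ be the unitary between the insertions. Since $\E_PPBP=\tau(B)I$, the term has modulus at most $|\tau(B)|$.
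\item \emph{Same shot, opposite sides.} Since $\E_PP\psi_j\psi_l^\dagger P=(\psi_l^\dagger\psi_j)I/d$, the term has modulus at most $|\psi_l^\dagger\psi_j|$.
\item \emph{Different shots, same side.} The operator $\E_PP\otimes P$ is the swap divided by $d$, so the term has modulus at most $1/d$.
\item \emph{Different shots, opposite sides.} Transpose the shot with the bra insertion, say at $l$, in both $F$ and $\Xi_P$. The insertions now apply $\E_PP\otimes\bar P$ to $\psi_j\otimes\bar\psi_l$. This operator projects onto a maximally entangled state, so the term has modulus at most $d^{-1/2}$.
\end{enumerate}
In the first two cases, the gate preceding the later location is uniform and independent of the noise and of all earlier gates in that shot.
Averaging over it gives $\E|\tau(B)|^2=d^{-2}$ and $\E|\psi_l^\dagger\psi_j|^2=d^{-1}$.
Every term thus has expected modulus at most $d^{-1/2}$, and $|\mathrm d\,\E f/\mathrm dt|\le2\theta^2N^2/\sqrt d$.
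Integrating over $t$ proves the theorem.
\end{proof}

Protocol 1 escapes this bound through the second case.
Its echo pulse is traceless but stabilizes the ideal state, so the overlap of the states at consecutive noise locations is not small.

\subsection{Arbitrary protocols with few ancillas}

A \emph{protocol with $\ell$ ancillas} has $n+\ell$ qubits and unlimited classical memory.
It applies the unknown channel to the first $n$ qubits at most $N$ times.
Before, between and after these uses, it may apply any quantum instrument to all $n+\ell$ qubits, chosen according to the classical record.
Noiseless gates, mid-circuit measurements, resets and feedback are all allowed.
Unlike in the incoherent model of Refs.~\cite{ACQ,CCHL,ChenUnitarity}, the output of one use may be fed coherently into the next.
The class contains all three of our protocols.

\begin{thm}\label{thm:lower}
Let $0<\gamma\le1$.
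Suppose that, for every channel with $r\le\gamma$, a protocol with $\ell$ ancillas achieves
\begin{align}
|\hat u-u|<\frac{\gamma^2}{2}-\frac{\gamma}{d^2-1}
\end{align}
with probability at least $2/3$.
Then $N\ge2^{(n-\ell)/2}/(\sqrt3\,\gamma)$.
\end{thm}

Since $s\le r$, the bound also applies under the weaker promise $s\le\gamma$.
The constant $1/2$ is sharp.
Indeed, for $r\le\gamma$ and small $\gamma$, Eq.~\eqref{eq:ancilla} gives $\bar q(5)/\bar q(4)=1-s+O(\gamma^3)$.
By Lemma~\ref{lem:us}, one ancilla and $O(\gamma^{-6})$ uses then determine $u$ to within $[\frac12+O(\gamma+1/d)]\gamma^2$.
The upper bounds of Ref.~\cite{ChenUnitarity} show that the factor $2^{n/2}$ at $\ell=0$ and the threshold at $\ell\approx n$ are also correct.

The proof uses two lemmas.
Let $U$ be Haar random, and let $\Gamma$ be a $d\times d$ matrix of independent circular complex Gaussian entries with $\E|\Gamma_{yx}|^2=1/d$.
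The first lemma is a form of the approximate orthogonality of permutation operators~\cite{Harrow,SHH}.
Partial transposition was used for a lower bound on purity testing of states in Ref.~\cite{Harrow}.

\begin{lem}\label{lem:gauss}
Let $f$ be a homogeneous holomorphic polynomial of degree $t\le d$ in the entries of a matrix.
Then $\E|f(U)|^2\ge\kappa_t\,\E|f(\Gamma)|^2$, where $\kappa_t=\prod_{j=0}^{t-1}(1+j/d)^{-1}\ge1-\binom t2/d$.
\end{lem}

\begin{proof}
Under left and right multiplication by unitaries, these polynomials decompose into inequivalent irreducible representations labeled by the partitions $\mu$ of $t$.
Both quadratic forms are invariant.
By Schur's lemma, it suffices to compare them on one nonzero polynomial in each component.
We choose the character $f_\mu(U)=\tr(\Pi_\mu U^{\otimes t})/e_\mu$, for which $\E|f_\mu(U)|^2=1$.
Here $\Pi_\mu$ is the Schur--Weyl projector, and $e_\mu$ and $d_\mu$ denote the dimensions of the corresponding representations of the symmetric and unitary groups.
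Wick's theorem and the hook length and hook content formulas give
\begin{align}
\E|f_\mu(\Gamma)|^2=\frac{t!\,\tr\Pi_\mu}{d^te_\mu^2}=\frac{t!\,d_\mu}{d^te_\mu}=\prod_{(i,j)\in\mu}\Bigl(1+\frac{j-i}{d}\Bigr).
\end{align}
If the boxes are listed row by row, the $l$th box has $j-i\le l-1$.
The product is therefore at most $1/\kappa_t$.
\end{proof}

\begin{lem}\label{lem:haar}
Let $\Lambda_{\rm dep}(X)=\tau(X)I$.
For a protocol with $\ell$ ancillas and $t$ uses, the distributions of the record under $\Lambda_{\rm dep}$ and under $\mc U$, averaged over $U$, have total variation distance at most $\binom t2(2^\ell+1)/d$.
\end{lem}

\begin{proof}
The claim is trivial for $t>d$, so let $t\le d$.
Refining the record can only increase the distance.
We may thus assume that the initial state is pure and that each outcome of each instrument has one Kraus operator.
Just before use $j+1$, the unnormalized state for a record $c$ is then a vector $\psi_c(U)$ whose entries are homogeneous holomorphic polynomials of degree $j$.
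For unitary $U$ we have $\sum_c\|\psi_c(U)\|^2=1$.
Lemma~\ref{lem:gauss} therefore gives
\begin{align}\label{eq:mass}
\sum_c\E\|\psi_c(\Gamma)\|^2\le1/\kappa_j\le1/\kappa_t .
\end{align}

Let $p_j$ be the measure on final records obtained by using $X\mapsto\Gamma X\Gamma^\dagger$ for the first $j$ uses, using $\Lambda_{\rm dep}$ for the rest, and averaging over $\Gamma$.
It need not be normalized.
In $p_j$ and $p_{j+1}$, everything after use $j+1$ is the same channel and is independent of $\Gamma$.
Hence $\|p_{j+1}-p_j\|_1\le\sum_c\|\Delta_c\|_1$, where, with $\psi=\psi_c(\Gamma)$,
\begin{align}
\Delta_c=\E\bigl[(\Gamma\otimes I)\psi\psi^\dagger(\Gamma\otimes I)^\dagger-(\Lambda_{\rm dep}\otimes\id)(\psi\psi^\dagger)\bigr].
\end{align}

Write $\psi=\sum_x|x\rangle\otimes\psi_x$, with $\psi_x$ a vector of the ancillas, and let $\partial_{yx}=\partial/\partial\Gamma_{yx}$.
Gaussian integration by parts states that $\E[\bar\Gamma_{yx}g]=d^{-1}\E[\partial_{yx}g]$ for a polynomial $g$ in $\Gamma$ and $\bar\Gamma$.
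Using this rule and its conjugate,
\begin{align}
\E\bigl[\Gamma_{yx}\bar\Gamma_{y'x'}\psi_x\psi_{x'}^\dagger\bigr]
=\frac{\delta_{xx'}\delta_{yy'}}{d}\,\E\bigl[\psi_x\psi_x^\dagger\bigr]
+\frac1{d^2}\,\E\bigl[(\partial_{y'x'}\psi_x)(\partial_{yx}\psi_{x'})^\dagger\bigr].
\end{align}
After summation over $x$ and $x'$, the first term is the $(y,y')$ block of the depolarized state, and it cancels in $\Delta_c$.
What remains is
\begin{align}
\Delta_c=\frac1{d^2}\sum_{x,x'}\E\bigl(\phi_{xx'}\phi_{x'x}^\dagger\bigr)^{T_1},\qquad
\phi_{xx'}=\sum_y|y\rangle\otimes\partial_{yx'}\psi_x,
\end{align}
where $T_1$ transposes the system.
Every vector has Schmidt rank at most $2^\ell$, so expanding in Schmidt bases gives $\|(\phi\phi'^\dagger)^{T_1}\|_1\le2^\ell\|\phi\|\,\|\phi'\|$.
Therefore
\begin{align}
\|\Delta_c\|_1\le\frac{2^\ell}{d^2}\sum_{x,x'}\E\|\phi_{xx'}\|^2
=\frac{2^\ell}{d^2}\sum_{x,y}\E\|\partial_{yx}\psi\|^2
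=\frac{2^\ell}{d}\,\E\Bigl[\psi^\dagger\sum_{x,y}\Gamma_{yx}\partial_{yx}\psi\Bigr]
=\frac{2^\ell j}{d}\,\E\|\psi\|^2 .
\end{align}
The last two steps use integration by parts and Euler's identity for homogeneous polynomials.

Summing over $c$ and $j$ and using Eq.~\eqref{eq:mass} gives $\kappa_t\|p_t-p_0\|_1\le\binom t22^\ell/d$.
Let $p_{\rm Haar}$ be the distribution of the record under a Haar random unitary.
Lemma~\ref{lem:gauss} gives $p_{\rm Haar}\ge\kappa_tp_t$ on every record.
For every event $\mathsf E$, it follows that
\begin{align}
p_{\rm Haar}(\mathsf E)\ge\kappa_tp_0(\mathsf E)-\binom t2\frac{2^\ell}{d}\ge p_0(\mathsf E)-\binom t2\frac{2^\ell+1}{d}.
\end{align}
Both $p_{\rm Haar}$ and $p_0$ are probability distributions, so this proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Consider $\Lambda_0=(1-\gamma)\id+\gamma\Lambda_{\rm dep}$ and $\Lambda_U=(1-\gamma)\id+\gamma\,\mc U$.
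Both have $r\le\gamma$, and $u(\Lambda_0)=(1-\gamma)^2$.
On traceless Hermitian operators, $\mc U$ is an orthogonal map with trace $|\tr U|^2-1\ge-1$.
Hence, for every $U$,
\begin{align}
u(\Lambda_U)=(1-\gamma)^2+\gamma^2+2\gamma(1-\gamma)\frac{|\tr U|^2-1}{d^2-1}\ge u(\Lambda_0)+\gamma^2-\frac{2\gamma}{d^2-1}.
\end{align}
The assumed protocol therefore distinguishes the two cases, and its two distributions of records have total variation distance at least $1/3$.

Each use of either channel can be simulated by tossing a coin of bias $\gamma$, applying $\Lambda_{\rm dep}$ or $\mc U$ on heads and doing nothing on tails.
Conditioned on the $N$ coins, with $t$ heads, we have a protocol of the type in Lemma~\ref{lem:haar}.
Since $\E\binom t2=\gamma^2\binom N2$, we conclude that
\begin{align}
\frac13\le\gamma^2\binom N2\frac{2^\ell+1}{d}\le\gamma^2N^22^{\ell-n},
\end{align}
which is the claimed bound.
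\end{proof}

\section{Conclusion}

We have shown that the unitarity of high-fidelity gates can be benchmarked, independently of SPAM, with a number of shots that does not grow with the number of qubits.
The essential change is to the gate sequence, since no change to the single-copy measurements alone suffices.
The remaining systematic error is of second order.
With one ancilla it is, at leading order, as small as any scalable protocol with substantially fewer than $n$ ancillas can make it.

For an experiment that already runs cycle benchmarking, we recommend Protocol 2, which only changes how the Pauli layers are chosen.
Protocol 3 is appropriate when coherent errors dominate and a well-isolated ancilla is available.

Our guarantees assume static, Markovian, trace-preserving noise and a SPAM amplitude bounded away from zero.
They also assume gate-independent errors on the randomizing gates.
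We leave open the treatment of leakage and of gate-dependent errors on the Pauli layers, and whether the accuracy of Theorem~\ref{thm:ancilla} can be reached at the same cost with no ancilla.

\begin{thebibliography}{99}
\bibitem{Knill} E. Knill et al., ``Randomized benchmarking of quantum gates,'' Phys. Rev. A \textbf{77}, 012307 (2008).
\bibitem{Magesan} E. Magesan, J. M. Gambetta, and J. Emerson, ``Scalable and robust randomized benchmarking of quantum processes,'' Phys. Rev. Lett. \textbf{106}, 180504 (2011).
\bibitem{Wallman2015} J. J. Wallman, C. Granade, R. Harper, and S. T. Flammia, ``Estimating the coherence of noise,'' New J. Phys. \textbf{17}, 113020 (2015).
\bibitem{Kueng} R. Kueng, D. M. Long, A. C. Doherty, and S. T. Flammia, ``Comparing experiments to the fault-tolerance threshold,'' Phys. Rev. Lett. \textbf{117}, 170502 (2016).
\bibitem{CDWE} A. Carignan-Dugas, J. J. Wallman, and J. Emerson, ``Bounding the average gate fidelity of composite channels using the unitarity,'' New J. Phys. \textbf{21}, 053016 (2019).
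\bibitem{Harper} R. Harper, I. Hincks, C. Ferrie, S. T. Flammia, and J. J. Wallman, ``Statistical analysis of randomized benchmarking,'' Phys. Rev. A \textbf{99}, 052350 (2019), arXiv:1901.00535.
\bibitem{Dirkse} B. Dirkse, J. Helsen, and S. Wehner, ``Efficient unitarity randomized benchmarking of few-qubit Clifford gates,'' arXiv:1808.00850.
\bibitem{Figueroa} P. Figueroa-Romero, M. Papi\v{c}, A. Auer, and I. de Vega, ``Estimating the coherence of noise in mid-scale quantum systems,'' arXiv:2409.02110.
\bibitem{ChenUnitarity} K. Chen, Q. Wang, P. Long, and M. Ying, ``Unitarity estimation for quantum channels,'' arXiv:2212.09319.
\bibitem{ACQ} D. Aharonov, J. Cotler, and X.-L. Qi, ``Quantum algorithmic measurement,'' Nat. Commun. \textbf{13}, 887 (2022).
\bibitem{CCHL} S. Chen, J. Cotler, H.-Y. Huang, and J. Li, ``Exponential separations between learning with and without quantum memory,'' in Proc. FOCS 2021.
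\bibitem{Mayer} K. Mayer et al., ``Theory of mirror benchmarking and demonstration on a quantum computer,'' arXiv:2108.10431.
\bibitem{Santos} J. P. Santos, I. Henao, and R. Uzdin, ``Scalable evaluation of incoherent infidelity in quantum devices,'' arXiv:2305.19359.
\bibitem{Sheldon} S. Sheldon et al., ``Characterizing errors on qubit operations via iterative randomized benchmarking,'' Phys. Rev. A \textbf{93}, 012301 (2016).
\bibitem{CDRD} A. Carignan-Dugas, S. K. Ranu, and P. Dreher, ``Estimating coherent contributions to the error profile using cycle error reconstruction,'' Quantum \textbf{8}, 1367 (2024).
\bibitem{Helsen} J. Helsen, X. Xue, L. M. K. Vandersypen, and S. Wehner, ``A new class of efficient randomized benchmarking protocols,'' npj Quantum Inf. \textbf{5}, 71 (2019).
\bibitem{Erhard} A. Erhard et al., ``Characterizing large-scale quantum computers via cycle benchmarking,'' Nat. Commun. \textbf{10}, 5347 (2019).
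\bibitem{Hines} J. Hines, D. Hothem, R. Blume-Kohout, B. Whaley, and T. Proctor, ``Fully scalable randomized benchmarking without motion reversal,'' arXiv:2309.05147.
\bibitem{MG} S. Meiboom and D. Gill, ``Modified spin-echo method for measuring nuclear relaxation times,'' Rev. Sci. Instrum. \textbf{29}, 688 (1958).
\bibitem{Ye} H. Ye, G. Liu, and X. Ma, ``Spectral tomography and echo benchmarking for arbitrary two-qubit gates,'' arXiv:2611.36847.
\bibitem{CDAE} A. Carignan-Dugas, M. Alexander, and J. Emerson, ``A polar decomposition for quantum channels (with applications to bounding error propagation in quantum circuits),'' Quantum \textbf{3}, 173 (2019).
\bibitem{WE} J. J. Wallman and J. Emerson, ``Noise tailoring for scalable quantum computation via randomized compiling,'' Phys. Rev. A \textbf{94}, 052325 (2016).
\bibitem{GLN} A. Gilchrist, N. K. Langford, and M. A. Nielsen, ``Distance measures to compare real and ideal quantum processes,'' Phys. Rev. A \textbf{71}, 062310 (2005).
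\bibitem{Chiribella} G. Chiribella, G. M. D'Ariano, P. Perinotti, and B. Valiron, ``Quantum computations without definite causal structure,'' Phys. Rev. A \textbf{88}, 022318 (2013).
\bibitem{Ebler} D. Ebler, S. Salek, and G. Chiribella, ``Enhanced communication with the assistance of indefinite causal order,'' Phys. Rev. Lett. \textbf{120}, 120502 (2018).
\bibitem{Oi} D. K. L. Oi, ``Interference of quantum channels,'' Phys. Rev. Lett. \textbf{91}, 067902 (2003).
\bibitem{Bendersky} A. Bendersky, F. Pastawski, and J. P. Paz, ``Selective and efficient quantum process tomography,'' arXiv:0906.3002.
\bibitem{Miguel} J. Miguel-Ramiro, A. Pirker, and W. D\"ur, ``Coherent randomized benchmarking,'' arXiv:2010.13810.
\bibitem{Vershynin} R. Vershynin, \emph{High-Dimensional Probability} (Cambridge University Press, 2018), Sec.~7.2.
\bibitem{Harrow} A. W. Harrow, ``Approximate orthogonality of permutation operators, with application to quantum information,'' arXiv:2309.00715.
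\bibitem{SHH} T. Schuster, J. Haferkamp, and H.-Y. Huang, ``Random unitaries in extremely low depth,'' arXiv:2407.07754.
\end{thebibliography}

\end{document}
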